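# Two-Round Private Mean Estimation with Instance-Optimal Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the communication needed for unbiased private mean estimation under secure aggregation, as a function of the tail-norms of the unknown mean. The best earlier bound, due to Ullah, Choquette-Choo, Kairouz and Oh, takes $\log d$ rounds. Our protocol takes two. Up to logarithmic factors it never sends more than theirs, and on instances such as power laws it sends polynomially less. For inverse-polynomially small $\delta$, we prove a matching lower bound for every nonzero sequence of tail-norms. It holds even for protocols that know the sequence and use arbitrarily many rounds.

## 1 Introduction

The basic step of private federated learning is to average client vectors that the server can access only through secure aggregation (SecAgg). Suppose $n$ clients hold i.i.d. vectors in the unit ball of $\mathbb R^d$, with mean $\mu$. Without compression, the Gaussian mechanism gives an unbiased, $(\epsilon,\delta)$-differentially private (DP) estimate with mean squared error $O(\alpha^2)$, where

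$$\alpha^2=d\sigma^2+\frac1n,\qquad \sigma=\frac{\sqrt{\ln(1/\delta)}}{n\epsilon}.$$

Chen et al. [6] attain this error with about $\min\{d,\sigma^{-2}\}$ bits per client. Ullah et al. [16] make the cost depend on $\mu$. Write $\mu_{-k}$ for $\mu$ with its $k$ largest-magnitude entries set to zero, and let

$$k_2(\mu)=\min_{k\ge0}\Big\{k+\frac{\|\mu_{-k}\|_2^2}{\sigma^2}\Big\},\qquad \phi=\frac1{n\sigma^2}.$$

Their Adapt Tail protocol sends about $\min\{d,k_2(\mu)+\phi\}$ bits in $\log d$ rounds. Their Adapt Norm protocol needs only two rounds, but competes only with the choice $k=0$.

The quantity $k_2$ is the width of a well-tuned count-sketch. The lower bounds in [16] concern classes defined by a single norm or tail-norm constraint, so they do not show that a count-sketch is best for a given sequence of tail-norms. We therefore ask:

> *How many bits does a given sequence of tail-norms require, and can a protocol that does not know the sequence attain this cost in two rounds?*

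**A naive approach and its obstacles.** A single party holding $\mu$ would sample coordinates with probability proportional to their magnitude [17]. For variance $d\sigma^2$, this keeps about

$$k_1(\mu)=\min_{k\ge0}\Big\{k+\frac{\|\mu_{-k}\|_1^2}{d\sigma^2}\Big\}$$

coordinates. Cauchy–Schwarz gives $k_1\le k_2$, and the gap can be large. However, no client knows $\mu$. Moreover, rescaling a sampled coordinate raises the sensitivity for any client whose vector is concentrated on that coordinate.

**Our theoretical results.** We show that the answer is

$$\kappa(\mu)=\min\Big\{d,\;\; k_2(\mu)+\phi,\;\; k_1(\mu)+\frac1\sigma\Big\}.$$

The table omits logarithmic factors in the last column, as well as the cap at $d$. Here $\gamma\in(0,1]$ is arbitrary.

| Protocol | Rounds | Error$/\alpha^2$ | Bits per client |
|---|---|---|---|
| Adapt Norm [16] | 2 | $O(1)$ | $\lVert\mu\rVert_2^2/\sigma^2+\phi$ |
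| Adapt Tail [16] | $\log d$ | polylog | $k_2+\phi$ |
| Theorem 1, $B\approx d^\gamma$ | 2 | $O(1/\gamma)$ | $\min\{k_2+\phi,\ k_1+d^\gamma/\sigma\}$ |
| Theorem 1, $B=2$ | 2 | $O(\log d)$ | $\kappa$ |
| Lower bound (Theorem 2) | any | polylog | $\kappa$ |

**Our techniques.** Each client splits its own entries into classes by magnitude. Entries of size about $\sqrt p$ can be subsampled at rate $p$, with a sample shared by all clients, at no extra privacy cost. A client has few large entries, so every class except the smallest has a mean of bounded $\ell_1$ norm and costs $\tilde O(1/\sigma)$ bits. Within a class, count-sketches of nested samples simulate importance sampling. A first round of polylogarithmic size estimates $k_1$ and $k_2$.

The main step of the lower bound shows that a private protocol cannot concentrate its variance on the support of $\mu$, which is what importance sampling does.

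**Related work.** The closest work is [16]. For one-hot data, Chen et al. [7] study worst-case communication. Wu et al. [18] obtain a width of the form $k_2$ for such data and tune it in two phases by fitting a power law. Coordinate subsampling has also been used to amplify privacy, with independent samples across clients and worst-case costs [8].

Several of our tools are known.

- The analysis of the noisy count-sketch [5] in Lemma 4 follows Minton and Price [12] and Pagh and Thorup [14].
- The telescoping estimator is a coordinate-wise version of the recursive sketch of Braverman and Ostrovsky [4], which builds on [10]. Subsampled count-sketches are used for $\ell_1$ recovery in [15].
- Estimating a tail from a few subsampled rows appears, without privacy, in [13].
- Optimal unbiased sparsification of a known vector is studied in [1, 17].
- Our lower bound uses the score-function viewpoint of [2] and a form of a lemma of Karwa and Vadhan [11].

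**Organization.** Section 2 fixes the model, and Section 3 gives the protocol and the two theorems. The proofs are in Appendices A and B.

## 2 Preliminaries

Throughout, $d\ge2$, $0<\epsilon<1$ and $0<\delta\le1/3$. Hence $\sigma\ge1/n$ and $\phi\le1/\sigma$. The notation $\tilde O$ hides powers of $\log(nd/\delta)$. Let $R$ be the least odd integer above $C_0\ln(nd/\delta)$, where $C_0$ is a large absolute constant.

**Definition (differential privacy).** A mechanism $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(D)\in E]\le e^\epsilon\Pr[M(D')\in E]+\delta$ for every event $E$, whenever $D'$ is obtained from $D$ by replacing one client's vector.

**Secure aggregation.** In each round the server selects clients and a finite abelian group $\Gamma$, based on its randomness and on earlier sums. Each selected client sends an element of $\Gamma$, and the server learns only the sum. The per-client *cost* is the sum of $\log_2|\Gamma|$ over the rounds. As in [16], broadcasts are free and the server adds the privacy noise.

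**Count-sketch.** A count-sketch of width $b$ has $R$ independent rows. Each row gives every coordinate an independent uniform sign and an independent uniform bucket in $[b]$, and stores the signed sum of each bucket. The estimate of coordinate $i$ is the median, over the rows, of its sign times its bucket.

**Soft counts.** For $t>0$, put

$$N_t(v)=\sum_i\min\Big\{1,\frac{v_i^2}{t^2}\Big\}=\min_k\Big\{k+\frac{\|v_{-k}\|_2^2}{t^2}\Big\},$$

$$L_t(v)=\sum_i\min\Big\{1,\frac{|v_i|}{t}\Big\}=\min_k\Big\{k+\frac{\|v_{-k}\|_1}{t}\Big\}.$$

Then $k_2=N_\sigma$, $N_t\le L_t$ and $k_1\le k_2\le d$. The definitions also give

$$k_a(u+v)\le2k_a(u)+2k_a(v)\qquad(a=1,2),\tag{1}$$

$$k_1(v)\le m\ \Longrightarrow\ L_t(v)\le m+\sigma\sqrt{md}/t.\tag{2}$$

Finally, let $Z_q(v)=\sum_i\eta_iv_i$, where the $\eta_i$ are independent, equal to $+1$ or $-1$ with probability $q/2$ each, and zero otherwise.

## 3 Instance-Optimal Federated Mean Estimation

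### 3.1 Adapting to both tail-norms

Each round uses a fresh cohort of $n$ clients. All samples, signs and hash functions are shared by the clients.

Each client first rounds every coordinate, at random and without bias, to an adjacent multiple of $1/\lceil\sqrt d\rceil$. The rounded vectors are i.i.d. with mean $\mu$ and norm at most 2. From now on, $z$ denotes a rounded vector.

Every number sent is a signed sum of entries of $z$. After scaling by $\lceil\sqrt d\rceil$ it is an integer of magnitude at most $4d$. Aggregation modulo $8nd+1$ is therefore exact and uses $O(\log(nd))$ bits per number.

**Algorithm 1: $\mathrm{RS}(p,K)$, a noisy recursive sketch.** The parameters are a rate $p=2^{-J}\in[1/d,1]$ and a size $K$. Each client has an input $v$.

1. Set $\lambda_p=48\sigma\sqrt{R/p}$, $\;t_j=2^{-j}\lambda_p$ and $b=\lceil16(4K+R)\rceil$.
2. Let $S_0=[d]$. For $j=1,\dots,J$, form $S_j$ by keeping each element of $S_{j-1}$ independently with probability $1/2$.
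3. For $j=0,\dots,J$, the clients send a fresh width-$b$ count-sketch of $v$ restricted to $S_j$. The server averages these and adds $\mathcal N(0,t_j^2)$ to each bucket. Let $\hat w_{ij}$ be the resulting estimate of coordinate $i$.
4. Put $Y_{i,-1}=0$ and $Y_{iJ}=\hat w_{iJ}$. For $0\le j<J$, put $Y_{ij}=\operatorname{sign}(\hat w_{ij})(|\hat w_{ij}|-4t_j)_+$.
5. Output $X_i=\sum_{j=0}^J2^j\mathbf 1\{i\in S_j\}(Y_{ij}-Y_{i,j-1})$.

Let $\mathcal Q$ be the set of powers of two in $[1/(128d),1]$. Let $z^{\le h}$ be $z$ with all entries of magnitude above $h$ set to zero. Put $h_1=(d\sigma)^{-1/2}$ and $h_2=2$.

**Algorithm 2: the two-round protocol.** The parameter $B\ge2$ is a power of two.

*Round 1.*

1. For each $a\in\{1,2\}$ and $q\in\mathcal Q$, the clients send $R$ independent copies of $Z_q(z^{\le h_a})$. The server averages each copy over the clients and adds Gaussian noise of standard deviation $\nu_{a,q}=6R^2\sigma(\sqrt q+h_a)$. Let $T_{a,q}$ be the $\lceil R/8\rceil$-th largest of the $R$ absolute values.
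2. With $q$ and $r$ ranging over $\mathcal Q$, compute
$$\hat k_2=\min_q\frac{16}q\max\Big\{1,\frac{T_{2,q}^2}{\sigma^2}\Big\},\qquad \hat k_1=\min_q\Big\{\frac{16}q+\frac1{d\sigma^2}\Big(\sum_{r\le q}\frac{16\,T_{1,r}}r\Big)^2\Big\}.$$
3. Put $K_2=\min\{d,\,2\hat k_2+128R\phi\}$ and $K_1=2\hat k_1+(320R+B)/\sigma$.
4. If $K_2\le RK_1$, set $K=K_2$ and $p_0=1$. Otherwise set $K=K_1$, and let $p_0$ be the power of two in $[RK/d,\,2RK/d)$.

*Round 2.*

5. Let $\Pi=\{p_0\}\cup\big(\{1,B^{-2},B^{-4},\dots\}\cap[p_0,1]\big)$. Each client assigns coordinate $i$ to the smallest $p\in\Pi$ with $z_i^2\le p/R$, or to $p=1$ if there is none. This splits $z=\sum_{p\in\Pi}z^{(p)}$.
6. For each $p\in\Pi$, run an independent $\mathrm{RS}(p,K)$ on the vectors $z^{(p)}$. Return the sum $\bar\mu$ of the outputs.

In the second case of step 4 we have $1\le RK_1<d$. So in both cases $p_0\in[1/d,1]$ and $K\le d$.

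### 3.2 Theoretical analysis

**Theorem 1.** *Algorithm 2 is $(\epsilon,\delta)$-DP, even if all the shared randomness and all the noisy averages are released. For every distribution on the unit ball with mean $\mu$,*

$$\mathbb E\bar\mu=\mu,\qquad \mathbb E\|\bar\mu-\mu\|_2^2=O\Big(\frac1n+(1+\log_Bd)\,d\sigma^2\Big).$$

*The first round costs $\tilde O(1)$ bits. Both in expectation and with probability at least $1-(\delta/nd)^{10}$, the total cost is*

$$\tilde O\Big(1+\min\Big\{d,\ k_2(\mu)+\phi,\ k_1(\mu)+\frac B\sigma\Big\}\Big).$$

For $B\ge d$ this gives the communication of Adapt Tail together with the two rounds and $O(\alpha^2)$ error of Adapt Norm. Smaller $B$ gives polynomial savings, as the following examples show. Assume $1/\sigma\le d\le1/\sigma^2$.

- If $\mu$ has $s\ge1/\sigma$ nonzero entries, each of magnitude $\sigma$, then $k_2=s$ while $\kappa\asymp1/\sigma+s^2/d$.
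- If $|\mu_i|\asymp i^{-a}$ with $\frac12<a<1$, and $d\ge\sigma^{-1/a}$, then $k_2\asymp\sigma^{-1/a}$ while $\kappa\asymp1/\sigma+d^{1-2a}/\sigma^2$.

For instance, take $\epsilon$ constant, $\delta=n^{-3}$ and $d=n^{1.8}$, and ignore logarithms. With $s=n^{1.4}$ the cost falls from $n^{1.4}$ to $n$. With $a=3/4$ it falls from $n^{4/3}$ to $n^{1.1}$.

**Algorithm 2 is instance-optimal with respect to the tail-norms.** Let $\mathcal P(\mu)$ be the set of distributions on the unit ball whose mean $\mu'$ satisfies $\|\mu'_{-k}\|_2\le\|\mu_{-k}\|_2$ for all $k\ge0$.

**Theorem 2.** *Let $A\ge1$, $\;0<\|\mu\|_2\le1$ and $\delta\ln(1/\delta)\le\epsilon/(1600A^3d)$. Consider a SecAgg protocol with any number of rounds, at most $An$ clients in total, and an $(\epsilon,\delta)$-DP output. Suppose that on every member of $\mathcal P(\mu)$ it is unbiased and has mean squared error at most $A\alpha^2$. Then on some member of $\mathcal P(\mu)$ its expected cost is at least*

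$$\frac{c\,(\kappa(\mu)-2)}{A^6\ln^2(1/\delta)},$$

*where $c>0$ is an absolute constant.*

Algorithm 2 with $B=2$ is such a protocol, with $A=O(\log d)$. Every mean $\mu'$ in the class has $\kappa(\mu')\le\kappa(\mu)$, by Lemma 9. So Algorithm 2 is optimal up to logarithmic factors on all these classes at once.

**Two rounds are necessary.** The cost of a one-round protocol does not depend on the data. If the protocol is valid for all distributions, apply Theorem 2 with $\mu=(1,\dots,1)/\sqrt d$. It then pays about $\min\{d,\sigma^{-2}\}$ on every instance. The need for interaction was first observed in [16].

## 4 Conclusion and Discussion

A tuned count-sketch is nearly optimal when $k_2\lesssim1/\sigma$. Above that threshold the cost is governed by the $\ell_1$ tail, and two rounds suffice in both regimes.

Three limitations remain. To reach cost $\tilde O(1+\kappa)$ on every instance we allow a factor $\log d$ in the error, and we do not know whether this is necessary. Our logarithmic factors in communication are not optimized, are larger than those of [16], and include $\log(1/\delta)$. Finally, the lower bound concerns unbiased estimators, and biased ones can be cheaper.

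## Appendix A. Proofs of the Upper Bounds

Write $\mathrm{poly}$ for $(ndR)^{O(1)}$, and call a quantity *negligible* if it is at most $\mathrm{poly}\cdot e^{-\Omega(R)}$. The implied constants do not depend on $C_0$. For large $C_0$, each negligible quantity below is therefore at most $(\delta/nd)^{10}$. Also, $|\mathcal Q|$, $|\Pi|$ and $J+1$ are at most $R$.

We use standard concentration inequalities [3], including this form of Chernoff's bound:

> **(C)** A sum of independent $[0,1]$-valued variables with mean at most $m$ exceeds $2m+R$ with probability at most $e^{-R}$.

### A.1 Useful lemmas

**Lemma 3.** *Let $\xi\sim\mathcal N(0,\nu^2)$, with $\nu\ge0$, be independent of $Z=Z_q(v)$.*

*(a) $\Pr[|Z+\xi|>t]\le qN_t(v)+\nu^2/t^2$.*

*(b) If $qN_t(v)\ge16$, then $\Pr[|Z+\xi|>t]\ge1/6$.*

*Proof.* (a) Use a union bound for the event that some entry with $|v_i|>t$ is sampled. Apply Chebyshev's inequality to the other entries plus $\xi$.

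(b) Let $S=\{i:\eta_i\ne0\}$. The variable $N_t(v_S)$ has mean $m\ge16$ and variance at most $m$. So it is below 4 with probability at most $m/(m-4)^2\le1/9$.

Fix $S$ with $N_t(v_S)\ge4$. Then $Z+\xi$ has variance $V\ge4t^2$ and fourth moment at most $3V^2$. The Paley–Zygmund inequality gives $\Pr[(Z+\xi)^2>V/4]\ge3/16$. Finally, $\frac89\cdot\frac3{16}=\frac16$. ∎

**Lemma 4.** *Let $\|v\|_2\le2$, and add $\mathcal N(0,t^2)$ to each bucket of a width-$b$ count-sketch of $v$. Let $E$ be the error in the estimate of $v_i$, and let $v'$ be $v$ with coordinate $i$ removed. Then $E$ is symmetric and $\mathbb EE^4\le3R(4+t^2)^2$. If $N_t(v')\le b/16$, then also*

$$\Pr[|E|>4t]\le e^{-R/4},\qquad \mathbb E\big[E^2\mathbf 1\{|E|\le4t\}\big]=O(t^2/R).$$

*Proof.* The row errors are i.i.d. copies of the symmetric variable $Z+\xi$, where $Z=Z_{1/b}(v')$ and $\xi\sim\mathcal N(0,t^2)$. Their median $E$ is therefore symmetric. Bounding $E^4$ by the sum of their fourth powers gives the moment bound.

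Suppose $N_t(v')\le b/16$. Lemma 3(a) gives $\Pr[|Z|>t]\le1/16$, so $\Pr[|Z+\xi|>4t]\le1/8$. If $|E|>4t$, at least half of the row errors exceed $4t$ in magnitude. By Hoeffding's inequality this has probability at most $e^{-2R(3/8)^2}\le e^{-R/4}$.

The density of $\xi$ is $\Omega(1/t)$ on $[-5t,5t]$. Hence $\Pr[|Z+\xi|\le u]\ge cu/t$ for $0<u\le4t$. Symmetry and Hoeffding's inequality give $\Pr[|E|>u]\le2\exp(-Rc^2u^2/(2t^2))$. Integrate this against $2u\,du$ over $[0,4t]$. ∎

**Lemma 5.** *Fix inputs to $\mathrm{RS}(p,K)$ whose average $w$ has $\|w\|_2\le2$, and write $\lambda=\lambda_p$.*

*(a) $\mathbb EX=w$ and $\mathbb E\|X-w\|_2^2\le\mathrm{poly}\cdot\sigma^2$.*

*(b) If $p=1$ and $N_\lambda(w)\le2K$, then $\mathbb E\|X-w\|_2^2=O(d\sigma^2)$.*

*(c) If $L_\lambda(w)\le2K$, then $\mathbb E\|X-w\|_2^2=O(d\sigma^2+\lambda^2K)$.*

*Proof.* Fix $i$ and let $I_j=2^j\mathbf 1\{i\in S_j\}$. Since $I_0=1$, summation by parts gives

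$$X_i-w_i=\sum_{j<J}(I_j-I_{j+1})(Y_{ij}-w_i)+I_J(Y_{iJ}-w_i).$$

Reveal the randomness in the order: sketch 0, $S_1$, sketch 1, …, $S_J$, sketch $J$. The term with index $j<J$ has conditional mean zero when $S_{j+1}$ is revealed. The last term has conditional mean zero when sketch $J$ is revealed, by the symmetry in Lemma 4.

The terms are thus martingale differences, so $\mathbb EX_i=w_i$. Since $(I_j-I_{j+1})^2=I_j^2$,

$$\mathbb E(X_i-w_i)^2=\sum_{j=0}^J2^j\,\mathbb E\big[(Y_{ij}-w_i)^2\mid i\in S_j\big].\tag{3}$$

We have $|Y_{ij}-\hat w_{ij}|\le4t_j$ and $1+t_j\le\mathrm{poly}\cdot\sigma$. By Lemma 4, the conditional fourth moment of $Y_{ij}-w_i$ is at most $\mathrm{poly}\cdot\sigma^4$. As $2^J\le d$, part (a) follows.

Under either (b) or (c), we have $2^{-j}N_{t_j}(w)\le2K$ for all $j\le J$. In case (c) this is because, for $q\le1$,

$$q\min\{1,w_i^2/(q\lambda)^2\}\le\min\{1,|w_i|/\lambda\}.$$

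Condition on $i\in S_j$, and consider the event

$$N_{t_j}(w_{S_j\setminus\{i\}})\le b/16\quad\text{and}\quad|\hat w_{ij}-w_i|\le4t_j.$$

By (C) and Lemma 4, it fails with negligible probability. By Cauchy–Schwarz and the fourth moment bound, the failures contribute a negligible multiple of $\sigma^2$ to (3).

On these events, level $J$ contributes $O(2^Jt_J^2/R)=O(\sigma^2)$ by Lemma 4. Summing over $i$ proves (b).

For $j<J$, soft thresholding gives $|Y_{ij}-w_i|\le\min\{|w_i|,8t_j\}$. These levels contribute at most

$$\sum_{j\ge0}\min\{2^jw_i^2,\ 64\cdot2^{-j}\lambda^2\}\le\min\{128\lambda^2,\ 32\lambda|w_i|\}.$$

The second bound comes from splitting the sum at $2^j=8\lambda/|w_i|$. Summing over $i$ gives at most $128\lambda^2L_\lambda(w)$, which proves (c). ∎

Let $x$ and $x'$ be the averages of the rounded vectors in the first and second cohorts.

**Lemma 6.** *Except with negligible probability, $k_2(x')\le K_2$, $\;k_1(x')\le K_1$, and*

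$$\min\{K_1,K_2\}=\tilde O\big(1+\min\{d,\ k_2(\mu)+\phi,\ k_1(\mu)+B/\sigma\}\big).$$

*Proof.* Fix the first cohort. Let $u_a$ be its average of $z^{\le h_a}$, so that $u_2=x$. Except with negligible probability, the following hold for all $a$, $q$ and $t>0$:

$$N_{T_{a,q}}(u_a)<16/q,\tag{4}$$

$$qN_t(u_a)+\nu_{a,q}^2/t^2\le1/16\ \Longrightarrow\ T_{a,q}\le t.\tag{5}$$

To see this, note that $N_t$ is continuous and nonincreasing in $t$. For (4), apply Lemma 3(b) at the largest $t$ with $qN_t(u_a)\ge16$, if there is one. For (5), apply Lemma 3(a) at the smallest $t$ satisfying the premise. Since $\frac1{16}<\frac18<\frac16$, Hoeffding's inequality gives both statements.

*The estimate $\hat k_2$.* We have $N_\sigma\le N_T\max\{1,T^2/\sigma^2\}$ for every $T>0$. So (4) gives $\hat k_2\ge k_2(x)$.

Conversely, let $m=\max\{1,k_2(x)\}$ and choose $q\in\mathcal Q\cap(\frac1{64m},\frac1{32m}]$. The value $t=6\nu_{2,q}\ge\sigma$ satisfies the premise of (5), because $\frac1{32}+\frac1{36}<\frac1{16}$. Hence $\hat k_2=O(R^4m)$.

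*The estimate $\hat k_1$.* By (4), fewer than $16/r$ entries of $u_1$ have magnitude at least $T_{1,r}$. The entries with rank in $(16/r,32/r]$ therefore have total magnitude at most $16T_{1,r}/r$. For $r\le q$ these ranges cover all ranks above $16/q$. Hence $\hat k_1\ge k_1(u_1)$.

Conversely, suppose $1/\sigma\le d$. Put $m=\max\{1,k_1(u_1),1/\sigma\}\le d$ and $U=\sigma\sqrt{md}$. By (2), $N_t(u_1)\le m+U/t$. So for $r\le1/(64m)$, (5) gives

$$T_{1,r}\le\max\{64rU,\ 6\nu_{1,r}\}.$$

Since $r\ge1/(128d)$ and $m\ge1/\sigma$, we have $\sigma\sqrt r\le12rU$ and $\sigma h_1\le U/d\le128rU$. Thus $T_{1,r}=O(R^2rU)$. Choosing $q\in\mathcal Q\cap(\frac1{128m},\frac1{64m}]$ gives $\hat k_1=O(R^6m)$.

*Passing between cohorts.* The entries of $z$ above $h_1$ in magnitude have $\ell_1$ norm at most $4/h_1$. So $\|x-u_1\|_1\le4\sqrt{d\sigma}$, and $k_1(x-u_1)\le16/\sigma$.

By the bounded differences inequality, $\|x-\mu\|_2^2$ and $\|x'-\mu\|_2^2$ are at most $16R/n$, except with probability $2e^{-R}$. Then $k_a(x'-x)\le64R\phi$ for $a=1,2$. Now (1) gives

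$$k_2(x')\le2\hat k_2+128R\phi,\qquad k_1(x')\le2\hat k_1+64/\sigma+256R\phi.$$

Since $k_2\le d$ and $\phi\le1/\sigma$, the first two claims follow.

In the same way, $k_2(x)\le2k_2(\mu)+O(R\phi)$ and $k_1(u_1)\le2k_1(\mu)+O(R/\sigma)$. This proves the last claim when $1/\sigma\le d$. When $1/\sigma>d$, the third term of the minimum exceeds $d$, and the bound on $K_2$ suffices. ∎

### A.2 Proof of Theorem 1

**Privacy.** Condition on the rounding. The cohorts are disjoint, so it suffices to treat each round separately, with the parameters of round 2 fixed.

Let $\Phi(z)$ be a client's message with each entry divided by the standard deviation of the noise later added to it. We claim that, for every fixed $z$ with $\|z\|_2\le2$,

$$\|\Phi(z)\|_2\le\frac1{4\sigma}\quad\text{except with negligible probability over the shared randomness.}\tag{6}$$

Assume (6), and fix two neighbouring datasets. Outside a set of shared randomness of probability at most $\delta/2$, their normalized averages differ by at most

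$$\frac1{2n\sigma}=\frac{\epsilon}{2\sqrt{\ln(1/\delta)}}.$$

Unit Gaussian noise gives $(\epsilon,\delta/2)$-DP when the sensitivity is below $\epsilon/\sqrt{2\ln(2.5/\delta)}$ [9, Theorem A.1]. This holds here because $\delta\le1/3$. The round is therefore $(\epsilon,\delta)$-DP. It remains to prove (6).

*Round 1.* Bernstein's inequality gives

$$|Z_q(z^{\le h})|\le\sqrt{8qR}+\tfrac23hR\le R(\sqrt q+h),$$

except with probability $2e^{-R}$. The message has at most $2R^2$ entries, so $\|\Phi(z)\|_2\le\sqrt2/(6\sigma)<1/(4\sigma)$.

*Round 2.* Consider a count-sketch of a unit vector, and condition on the bucket assignments. The buckets are then independent Rademacher sums, whose variances add up to 1 in each row. A bucket $Z$ with variance $V\le1$ satisfies

$$\mathbb Ee^{Z^2/4}\le(1-V/2)^{-1/2}\le e^{V/2}.$$

By Markov's inequality and scaling, the sketch of any fixed $v$ has squared norm at most $6R\|v\|_2^2$, except with probability $e^{-R}$.

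Apply this to every class and level. Let $p_i$ be the class of coordinate $i$, and let $S_j^{(p)}$ be the samples used by class $p$. We obtain

$$\|\Phi(z)\|_2^2\le\frac6{(48\sigma)^2}\sum_iW_i,\qquad W_i=z_i^2\,p_i\sum_{j\ge0:\ 2^{-j}\ge p_i}4^j\,\mathbf 1\{i\in S_j^{(p_i)}\}.$$

If $p_i=1$ then $W_i=z_i^2$, and these terms total at most 4.

The other $W_i$ are independent, with $\mathbb EW_i\le2z_i^2$ and $W_i\le2z_i^2/p_i\le2/R$. Applying (C) to the variables $RW_i/2$ shows that these terms total at most 18, except with probability $e^{-R}$.

Hence $\|\Phi(z)\|_2\le\sqrt{132}/(48\sigma)<1/(4\sigma)$, which proves (6).

**Utility.** Condition on the rounded data and on round 1. Let $w^{(p)}$ be the second cohort's average of $z^{(p)}$. By Lemma 5(a), $\bar\mu$ has conditional mean $\sum_pw^{(p)}=x'$. So $\mathbb E\bar\mu=\mu$, and

$$\mathbb E\|\bar\mu-\mu\|_2^2\le\frac4n+\mathbb E\|\bar\mu-x'\|_2^2.$$

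The conditional variances of the classes add. By Lemma 5(a), the failure event of Lemma 6 contributes a negligible multiple of $\sigma^2$. Assume from now on that it does not occur.

If $K_2\le RK_1$, there is one class, and $N_{\lambda_1}(x')\le k_2(x')\le K$. Lemma 5(b) gives variance $O(d\sigma^2)$.

Otherwise $K=K_1$. We check that $L_{\lambda_p}(w^{(p)})\le2K$ for every $p\in\Pi$.

*Case $p>p_0$.* An entry in class $p$ failed the test for the next smaller rate, which is at least $p/B^2$. Its magnitude therefore exceeds $\sqrt{p/R}/B$. Hence $\|w^{(p)}\|_1\le4B\sqrt{R/p}$, and

$$L_{\lambda_p}(w^{(p)})\le\frac{\|w^{(p)}\|_1}{\lambda_p}\le\frac B{12\sigma}\le K.$$

*Case $p=p_0$.* Entries outside this class exceed $\sqrt{p_0/R}$ in magnitude, so $\|x'-w^{(p_0)}\|_1\le4\sqrt{R/p_0}$. Using (2), $k_1(x')\le K$ and $p_0<2RK/d$,

$$L_{\lambda_{p_0}}(w^{(p_0)})\le K+\frac{\sigma\sqrt{Kd}+4\sqrt{R/p_0}}{\lambda_{p_0}}\le K+\frac{\sqrt2K}{48}+\frac1{12\sigma}\le2K.$$

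Since $p\ge RK/d$, we also have $\lambda_p^2K\le48^2d\sigma^2$. By Lemma 5(c), each class has variance $O(d\sigma^2)$. There are at most $2+\log_Bd$ classes, which gives the error bound.

**Communication.** Round 1 sends at most $2R^2$ numbers. Round 2 sends at most $R^3b=\tilde O(1+K)$ numbers, and $K\le R\min\{K_1,K_2\}$. Lemma 6 gives the high-probability bound. Since $K\le d$ always, the bound also holds in expectation. ∎

## Appendix B. Proofs of the Communication Lower Bounds

### B.1 Useful lemmas

Let $X$ be the output of the protocol. Information is measured in nats.

**Lemma 7.** *Let the data and a random variable $\Theta$ be jointly independent of the protocol's randomness. Then $I(\Theta;X)$ is at most the expected cost.*

*Proof.* Let $\omega$ be the server's randomness together with the shared randomness, and let $O$ be the sequence of sums. Since $X$ is a function of $(O,\omega)$, we have $I(\Theta;X)\le H(O\mid\omega)$.

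For fixed $\omega$, each group is determined by the earlier sums. So the weights $2^{-\mathrm{cost}}$ of the possible transcripts add up to at most 1. Gibbs' inequality gives $H(O\mid\omega)\le\ln2\cdot\mathbb E[\mathrm{cost}]$. ∎

**Lemma 8.** *If $\mathbb Ee^{uW}\le e^{u^2/2}$ for all real $u$, and $0<\mathbb EY^2<\infty$, then*

$$I(W;Y)\ge\frac{(\mathbb E[WY])^2}{2\,\mathbb EY^2}.$$

*Proof.* Under the product of the marginals, $\exp(uWY-u^2Y^2/2)$ has mean at most 1. The variational formula for relative entropy gives $I(W;Y)\ge u\,\mathbb E[WY]-u^2\,\mathbb EY^2/2$. Optimize over $u$. ∎

**Lemma 9.** *If $\|\mu'_{-k}\|_2\le\|\mu_{-k}\|_2$ for all $k$, then $\kappa(\mu')\le\kappa(\mu)$.*

*Proof.* It suffices to compare the $\ell_1$ tails. List the magnitudes of $\mu$ and $\mu'$ in increasing order as $a_i$ and $a_i'$. By hypothesis, all partial sums of $a_i'^2-a_i^2$ are nonpositive. In particular, $a_i=0$ forces $a_i'=0$.

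For the remaining indices, $a_i'-a_i\le(a_i'^2-a_i^2)/(2a_i)$. The weights $1/(2a_i)$ are nonincreasing, so Abel summation shows that all partial sums of $a_i'-a_i$ are nonpositive. ∎

### B.2 Proof of Theorem 2

Let $\mathsf b$ be the supremum of the expected cost over $\mathcal P(\mu)$, and let $n'\le An$ be the number of clients. Considering the cases $\phi\ge d$, $\;k_2\le1/\sigma$ and $k_2>1/\sigma$ shows that

$$\kappa(\mu)\le\min\{d,\phi\}+k_1(\mu)+\min\{k_2(\mu),1/\sigma\}.\tag{7}$$

We bound $\mathsf b$ below in terms of each summand. We repeatedly use that $I((W_i)_i;Y)\ge\sum_iI(W_i;Y)$ when the $W_i$ are independent.

**Step 1: the term $\min\{d,\phi\}$.** Give client $c$ the vector $\zeta_c/\sqrt d$, where $\zeta_c$ is uniform on $\{\pm1\}^d$. Expectations in this step refer to this distribution.

Tilting the $i$-th sign to have mean $\theta$ gives a distribution with mean $\theta e_i/\sqrt d$. Since $\mu\ne0$, it lies in $\mathcal P(\mu)$ for small $|\theta|$. Unbiasedness gives

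$$\mathbb E\Big[X_i\prod_c(1+\theta\zeta_{ci})\Big]=\frac\theta{\sqrt d}.$$

Let $W_i=\sum_c\zeta_{ci}/\sqrt{n'}$. Comparing coefficients of $\theta$ yields $\mathbb E[X_iW_i]=1/\sqrt{dn'}$. We also know that $\sum_i\mathbb EX_i^2\le A\alpha^2$. Lemmas 7 and 8 and Cauchy–Schwarz now give

$$\mathsf b\ge\sum_i\frac1{2dn'\,\mathbb EX_i^2}\ge\frac d{2A^2n\alpha^2}\ge\frac{\min\{d,\phi\}}{4A^2}.$$

If $\phi\ge d$, this proves the theorem. Assume from now on that $\phi<d$. Then $1/n<d\sigma^2$, so the error is at most $2Ad\sigma^2$.

**Step 2: the term $k_1=k_1(\mu)$.** Draw independent uniform signs $s_i$, and give every client the vector $(s_i\mu_i)_i$. Let $V_i=\mathbb E(X_i-s_i\mu_i)^2$. Unbiasedness gives $\mathbb E[s_iX_i]=\mu_i$ and $\mathbb EX_i^2=\mu_i^2+V_i$. By Lemmas 7 and 8,

$$2\mathsf b\ge\sum_{i:\,\mu_i\ne0}\frac{\mu_i^2}{\mu_i^2+V_i}.$$

For $u>0$ and $y\ge u^2$, we have $u^2/y+y-u^2\ge\min\{1,u\}$. If $u\le1$, the left side is at least $2u-u^2\ge u$. If $u\ge1$, it equals $1+(y-u^2)(1-1/y)\ge1$.

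Apply this with $u=|\mu_i|/\lambda$ and $y=(\mu_i^2+V_i)/\lambda^2$, and sum over $i$. For every $\lambda>0$,

$$2\mathsf b\ge L_\lambda(\mu)-2Ad\sigma^2/\lambda^2.\tag{8}$$

Let $\lambda_*=\sigma\sqrt{d/k_1}$. By the definition of $k_1$, every $k$ satisfies

$$\|\mu_{-k}\|_1/\lambda_*\ge\sqrt{k_1(k_1-k)_+}\ge k_1-k.$$

So $L_{\lambda_*}(\mu)\ge k_1$. Take $\lambda=4A\lambda_*$, for which $L_\lambda(\mu)\ge k_1/(4A)$. Then (8) gives $\mathsf b\ge k_1/(16A)$.

**Step 3: the term $\min\{k_2,1/\sigma\}$.** This is the only step that uses privacy. Put

$$k=\Big\lfloor\tfrac12\min\{k_2(\mu),1/\sigma\}\Big\rfloor\le\frac d2,\qquad t=\frac1{2An\epsilon}\le\sigma.$$

We may assume $k\ge1$. Draw distinct uniform indices $U_1,\dots,U_k$ and independent uniform signs $s_1,\dots,s_k$. Let $\mathcal D$ put mass $t$ on each $s_je_{U_j}$ and the remaining mass on $0$. This is possible because $kt\le1$.

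The squared $m$-th tail-norm of the mean of $\mathcal D$ is $(k-m)_+t^2$. The definition of $k_2$ gives

$$(k-m)_+t^2\le(k_2(\mu)-m)_+\,\sigma^2\le\|\mu_{-m}\|_2^2.$$

So $\mathcal D\in\mathcal P(\mu)$.

Fix $j$. Let $\mathcal D'\in\mathcal P(\mu)$ be obtained from $\mathcal D$ by moving the $j$-th atom to $0$, and let $X'$ be the output under $\mathcal D'$. Put $Y=X_{U_j}$ and $Y'=X'_{U_j}$. Unbiasedness and the error bound give

$$\mathbb E[s_jY]=t,\qquad \mathbb EY^2\le M:=3Ad\sigma^2.$$

Given the other atoms, $U_j$ is independent of $X'$. It is uniform on at least $d/2$ coordinates, on all of which $\mathcal D'$ has mean zero. Therefore

$$\mathbb EY'^2\le4A\sigma^2.$$

*Transferring this bound to $Y$.* Fix $(U,s)$ and an event for the output. Switch the clients from $\mathcal D'$ to $\mathcal D$ one at a time. At a given switch, let $f(z)$ be the probability of the event when that client holds $z$, and let $P$ be its probability before the switch.

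By privacy, the probability increases by

$$t\big(f(s_je_{U_j})-f(0)\big)\le t\big((e^\epsilon-1)\inf f+\delta\big)\le t(2\epsilon P+\delta).$$

Since $2n't\epsilon\le1$, after all the switches an initial probability $P_0$ has become at most $e(P_0+n't\delta)$. This is at most $3P_0+\delta'$, where $\delta'=2\delta/\epsilon$.

Apply this to the event $|X_{U_j}|>u$ and average over $(U,s)$. Together with the two second moment bounds, this gives

$$\Pr[|Y|>u]\le\frac{12A\sigma^2}{u^2}+\min\Big\{\delta',\frac M{u^2}\Big\}.$$

Let $\tau=48A\sigma^2/t$. Integrating over $u\ge\tau$,

$$\mathbb E(|Y|-\tau)_+\le\frac t4+2\sqrt{\delta'M}\le\frac t2.$$

The last inequality is equivalent to $1536A^3d\,\delta\ln(1/\delta)\le\epsilon$, which holds by assumption.

*Conclusion.* Let $\tilde Y$ be $Y$ clipped to $[-\tau,\tau]$. Then $\mathbb E[s_j\tilde Y]\ge t/2$. By Lemma 8,

$$I(s_j;X,U)\ge I(s_j;\tilde Y)\ge\frac{t^2}{8\tau^2}=\Omega\Big(\frac1{A^6\ln^2(1/\delta)}\Big).$$

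The signs are independent of each other and of $U$. So Lemma 7 gives

$$\mathsf b\ge I(U,s;X)\ge I(s;X,U)\ge\sum_jI(s_j;X,U)=\Omega\Big(\frac k{A^6\ln^2(1/\delta)}\Big).$$

Finally, $2k\ge\min\{k_2(\mu),1/\sigma\}-2$. Adding the three bounds and using (7) proves the theorem. ∎
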